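# The price of certainty in overfitting from test set reuse

Claude

*Autonomous unpublished manuscript*

## Abstract

The exact accuracies of $k$ adaptively chosen classifiers on a test set with $n$ points and $m$ classes suffice to build a classifier with expected bias $\tilde\Theta(\max\{\sqrt{k/(mn)},k/n\})$. We show that the square-root term cannot be guaranteed. For every deterministic attack, at least an $e^{-kL}$ fraction of all labelings keep the accuracy of every query within $kL/n$ of chance, where $L=(m\log n)^{O(1)}$. For a fixed number of classes, both the bias and the exponent are optimal up to logarithmic factors. The best worst-case bias of a deterministic attack is therefore $\tilde\Theta(k/n)$, the square of what randomized attacks achieve. The proof constructs an adversary that answers adaptive linear queries exactly, using the reverse Minkowski theorem to keep its answers consistent with an actual labeling.

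## 1 Introduction

Every score reported on a benchmark reveals something about its test labels. An analyst who combines many scores can produce a classifier that looks better than it is [DFH+15, BH15]. Feldman, Frostig and Hardt [FFH19] studied how this effect depends on the number of classes. For uniformly random labels, they bounded the bias achievable with $k$ accuracy queries by
$$O\left(\max\left\{\sqrt{\frac{k\log n}{mn}},\ \frac{k\log n}{n}\right\}\right),$$
and they gave an attack for each of the two regimes. Acharya and Suresh [AS20] then matched the bound up to logarithmic factors.

The two regimes correspond to different attacks. The term $k/n$ comes from reconstructing a few labels, which can be done with certainty. The square-root term comes from aggregating chance fluctuations of the scores. The attacks that achieve it work on every test set, but only on average over their own coins.

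We ask whether this guarantee can be improved to one that always holds. There are reasons to expect so. An exact score carries many bits, and the labels are discrete, so the scores cannot all sit exactly at chance. An adaptive attack might force small fluctuations and then amplify them. We prove that no such strategy does substantially better than reconstruction.

### 1.1 Our contributions

We use the model of [FFH19]. The attack knows the test points, has unbounded computation, chooses its queries adaptively and receives exact answers. Its *bias* is the accuracy of its output minus $1/m$.

**Theorem 1.1** (Informal). *Let $L=(m\log n)^{O(1)}$. For every $k$-query attack and uniformly random labels, with probability at least $e^{-kL}$, all the queries and the output have accuracy $\frac1m\pm\frac{kL}{n}$.*

In particular, every deterministic attack has bias at most $kL/n$ on some test set. To our knowledge, the best previous bound for such attacks and general $k$ was the one displayed above. Theorem 1.1 improves on it whenever $n\ge k(m\log n)^{O(1)}$. Two known attacks show that little more can be said.

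**Theorem 1.2** (Matching attacks, informal). *For $2m\le k\le n/(2m)$, bias $\Omega(k/(mn))$ can be achieved with certainty, and bias $\Omega(\sqrt{k/(mn)})$ can be achieved with probability $1-e^{-\Omega(k)}$.*

For fixed $m$, the achievable bias thus drops from $\tilde\Theta(\sqrt{k/n})$ to $\tilde\Theta(k/n)$ as the allowed failure probability passes $e^{-\tilde\Theta(k)}$. It also follows that $\Theta(\log n)$ random bits are necessary and sufficient for the square-root rate when $k\le n^{0.99}$. Our bounds leave a polynomial gap in $m$, which we do not close.

A description length argument cannot prove Theorem 1.1. For $m=2$, split the labels into $k$ blocks and reveal, for each block, the signed row of a Hadamard matrix that correlates best with it. This takes $O(k\log n)$ bits and, by Parseval's identity, gives bias $\Omega(\sqrt{k/n})$ on every labeling. The proof must therefore use the linearity of accuracy.

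**Overview of the proof.** An adversary cannot simply keep each answer as close to chance as possible. With labels $\pm1$, a constant number of balanced answers can imply that the sum over one block is twice the sum over another. A chain of $r$ such relations that starts from a block of odd size forces an imbalance of $2^r$.

Our adversary keeps a fractional labeling near the uniform one. It anticipates divisibility obstructions by answering additional queries of its own and by fixing a few labels. A potential function limits it to $\tilde O(k)$ such moves. When no move is available, we show that no obstruction remains: every nearly uniform fractional labeling whose answers are realized by an integer vector can be rounded to a labeling without changing any answer.

### 1.2 Related work

The closest works are [FFH19] and [AS20], whose upper bounds control the expectation and the upper tail of the bias. Theorem 1.1 concerns the lower tail. Cohen et al. [CKM+26] ask whether the mechanism that *answers* adaptive queries needs randomness, whereas we ask this about the attack.

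Worst-case deterministic strategies are the classical setting for coin weighing and Mastermind [ER63, Chv83, Mar22]. There the goal is full reconstruction, and counting arguments give the right lower bounds. Chakrabarti and Stoeckl [CS21] study the cost of determinism for integer linear queries in a different search problem. They prove a two-round lower bound and identify divisibility as the obstacle to handling more rounds.

Several of our tools have precedents. Gribelyuk et al. [GLW+25] add rows to a non-adaptive integer sketch so that its kernel lattice becomes smooth at a polynomial scale. Our additional queries follow this idea, but adaptivity and $0/1$ inputs require an online version at a polylogarithmic scale. We obtain it from the reverse Minkowski theorem [RS24].

Reserving elements to complete a subset sum is a standard device [CFP23, CHMZ26], and Fourier proofs that balanced solutions exist appear in [KLP17, HR19]. We also use the bit-by-bit rounding of [LSV86], a compensation step modeled on the Gram–Schmidt walk [BDGL18], and the passage from counting bounds to sampling used in code sparsification [KPS24]. Our weights are an analogue of Lewis weights for a torus.

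## 2 Preliminaries

A test set is described by its labels $\bar y\in[m]^n$, and $\mu_m^n$ is the uniform distribution on $[m]^n$. A query is a vector $\bar q\in[m]^n$. Its answer $\mathsf{acc}_{\bar y}(\bar q)$ is the fraction of positions where it agrees with $\bar y$. For an attack $\mathcal A$, let $\mathsf{acc}(\mathcal A)$ be the minimum over $\bar y$ of the expected accuracy of its output.

Give each point $i$ the *coordinates* $(i,\ell)$ for $\ell\in[m-1]$, and let $N=n(m-1)$. We encode a labeling as $y\in\{0,1\}^N$, with label $m$ represented by zeros. A distribution over the labels of each point is encoded by its mean. Uniform labels correspond to $x^0=\frac1m\mathbf 1$. The number of correct predictions of a query is an affine function of $y$. Its linear part is a vector $q\in\{0,\pm1\}^N$, and its value at $x^0$ is $n/m$.

The letter $C$ denotes absolute constants, and $a\lesssim b$ means $a\le(m\ln n)^Cb$. In proving the upper bound we assume that $k\le n$ and that $n$ exceeds a sufficiently large fixed power of $m\ln n$, since otherwise the claim is trivial. "With high probability" means failure probability at most $n^{-A}$, where $A$ can be made any constant by adjusting other constants.

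For weights $u\ge0$, let $\|v\|_u^2=\sum_ju_jv_j^2$. A set or multiset is identified with its vector of multiplicities. We write $\|t\|_{\mathbb T}$ for the distance from $t$ to the nearest integer, and $H$ for entropy in nats.

### 2.1 Standard inequalities

Besides the Chernoff, Bernstein and Azuma inequalities, we use the following.

**Lemma 2.1** (Matrix Chernoff [Tro12]). *Let $Y$ be a sum of independent positive semidefinite $d\times d$ matrices of norm at most $1$. If $\mathbb EY\succeq\lambda I$, then $\Pr[Y\not\succeq\lambda I/2]\le de^{-\lambda/8}$. If $\mathbb EY\preceq\lambda I$ and $z\ge6\lambda$, then $\Pr[\|Y\|\ge z]\le d2^{-z}$.*

**Lemma 2.2** (see [Led01]).

*(a) (Prékopa–Leindler) If nonnegative functions satisfy $g(\frac{x+x'}2)\ge\sqrt{g_1(x)g_2(x')}$ for all $x,x'$, then $\int g\ge\sqrt{\int g_1\int g_2}$.*

*(b) If a symmetric probability density is $e^{-a\|x\|^2/2}$ times a log-concave function, then $\Pr[|\langle u,x\rangle|>z]\le2e^{-az^2/2}$ for every unit vector $u$.*

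## 3 Upper bound

**Theorem 3.1.** *There is an absolute constant $C$ such that the following holds with $L=(m\ln n)^C$. For all $m\ge2$, $n\ge3$, $k\ge1$ and every $k$-query attack $\mathcal A$,*
$$\Pr_{\bar y\sim\mu_m^n,\ \mathcal A}\left[\Big|\mathsf{acc}_{\bar y}(\bar q)-\frac1m\Big|\le\frac{kL}n\ \text{ for every query or output }\bar q\text{ of }\mathcal A\right]\ge e^{-kL}.$$

We first describe a condition that permits exact rounding. We then show how to maintain it cheaply, and finally construct the adversary.

### 3.1 Rigid systems and exact rounding

A *system* $(B,V)$ consists of the set $B$ of all coordinates of some points, called *free*, and a rational subspace $V\subseteq\mathbb R^B$. The other points are *frozen*. The space $V$ holds the linear forms whose values the adversary has committed to. Define
$$G=(V+\mathbb Z^B)/\mathbb Z^B,\qquad\Gamma=\mathbb Z^B/(\mathbb Z^B\cap V^\perp).$$
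Then $G$ is a torus, which we equip with its Haar probability measure, and $\Gamma$ is its character group. Let $\gamma:\mathbb Z^B\to\Gamma$ be the quotient map and $\gamma_j=\gamma(e_j)$.

Fix $\eta=1/100$. Call $\theta\in G$ *small* if it is the image of some $v\in V$ with $\|v\|_\infty\le\eta$. A subset of $G$ is *separated* if no two distinct members have a small difference. The *energy* of $\theta$ is $\mathcal E_u(\theta)=\sum_ju_j\|\theta_j\|_{\mathbb T}^2$. Weights $u$ are *$\kappa$-rigid* if, for every $E\ge0$, each separated subset of $\{\mathcal E_u\le E\}$ has at most $e^{\kappa E}$ members. Increasing the weights preserves rigidity.

**Lemma 3.2.** *Suppose $u$ is $\kappa$-rigid.*

*(a) Every $\theta$ with $\mathcal E_u(\theta)\le1/(2\kappa)$ is small.*

*(b) Every $v\in V$ satisfies $\|v\|_\infty\le\eta\sqrt{2\kappa}\,\|v\|_u\le\sqrt\kappa\,\|v\|_u$.*

*(c) The elements $\gamma_j$ with $u_j>0$ generate $\Gamma$.*

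*Proof.* For (a), otherwise $\{0,\theta\}$ would be separated, although $e^{1/2}<2$. For (b), suppose $\|v\|_u^2\le1/(2\kappa)$. By (a), $\|sv_j\|_{\mathbb T}\le\eta$ for all $s\in[0,1]$, so $|v_j|\le\eta$. For (c), an element $\theta$ that annihilates these $\gamma_j$ has energy zero, so it is zero by (a) and (b). ∎

The following is the first of two key lemmas. We prove it in Appendix B.

**Lemma 3.3** (Rounding). *For $1\le\kappa\lesssim1$ there is $1\le\sigma\lesssim1$ with the following property. Let $(B,V)$ be a system, and let $W$ be a subspace with $V\subseteq W\subseteq\mathbb R^B$. Let $c\le\bar c$ be positive weights, each constant on the coordinates of every point, and let $x\in\mathbb R^B$. Assume that:*

- *$c$ is $\kappa$-rigid and $\max_jc_j\le1/\sigma$;*
- *$\|w\|_\infty^2\le\kappa\|w\|_{\bar c}^2$ for all $w\in W$;*
- *$\|x-x^0\|_\infty\le1/(4m^2)$, and $x+V^\perp$ contains an integer vector.*

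*Then there is a random labeling $y\in x+V^\perp$ of the free points such that:*

*(a) $\|\mathbb Ey-x\|_\infty\le n^{-10}$;*

*(b) $\Pr[|\langle w,y-x\rangle|>\sigma\|w\|_{\bar c}]\le n^{-10}$ for every $w\in W$;*

*(c) $H(y)\ge\frac{|B|}{m-1}\ln m-\sigma\big(1+\dim W+\sum_jc_j+\|x-x^0\|_2^2\big)$.*

### 3.2 Maintaining rigidity

Let
$$\vartheta(t)=\frac{\sum_{z\in\mathbb Z}e^{-\pi z^2}\cos2\pi zt}{\sum_{z\in\mathbb Z}e^{-\pi z^2}},\qquad\chi=1-\vartheta.$$
Then $0<\vartheta\le1$ and $1-\cos2\pi t\le C\chi(t)$. Let $C_0\ge1$ bound $|\chi''|$. For a distribution $\nu$ on $G$, write $D(\nu)$ for its relative entropy from Haar measure, and let $\chi_j(\nu)=\mathbb E_\nu\chi(\theta_j)$.

Set $\alpha=\alpha_0/\ln n$ for a small absolute constant $\alpha_0$, and define
$$h(u)=-\ln\int_Ge^{-\sum_ju_j\chi(\theta_j)}\,d\theta=\min_\nu\Big\{D(\nu)+\sum_ju_j\chi_j(\nu)\Big\},$$
$$f=\max_{u\ge0}\Big\{h(u)-\alpha\sum_ju_j\big(\ln(Nu_j)-1\big)\Big\},\qquad\Psi=f-\dim V.$$
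The second formula for $h$ is the Gibbs variational principle, and it shows that $h$ is concave. Hence the maximizer $c$ is unique and positive. We call it the *weight vector* of the system.

Let $\nu$ have density proportional to $e^{-\sum_jc_j\chi(\theta_j)}$. First-order optimality gives
$$\chi_j(\nu)=\alpha\ln(Nc_j),\qquad f=D(\nu)+\alpha\sum_jc_j.\tag{1}$$
For any distribution $\nu'$ on $G$, maximizing over $u$ gives
$$f\le D(\nu')+\frac\alpha N\sum_je^{\chi_j(\nu')/\alpha}.\tag{2}$$

**Lemma 3.4.** *Let $V\subseteq V'$ be rational subspaces of $\mathbb R^B$, and use primes for the system $(B,V')$. Let $\zeta$ be a symmetric random vector in $V'$ whose image in $G'/G$ has density at most $A$. Then*
$$h'(u)\le h(u)+\ln A+C_0\sum_ju_j\mathbb E\zeta_j^2.$$
*If $C_0\mathbb E\zeta_j^2\le\alpha$ for all $j$, then also $f'\le f+\ln A+2C_0\sum_jc_j\mathbb E\zeta_j^2$.*

*Proof.* Take any distribution $\nu_0$ on $G$, and let $\nu'$ be the law of $\theta+\zeta$ for an independent $\theta\sim\nu_0$. Conditioned on a coset of $G$, the distribution $\nu'$ is a mixture of translates of $\nu_0$. The chain rule and convexity give $D(\nu')\le D(\nu_0)+\ln A$. Taylor's theorem gives $\chi_j(\nu')\le\chi_j(\nu_0)+C_0\mathbb E\zeta_j^2$. The first claim follows. For the second, take $\nu_0=\nu$ and use (1), (2) and $e^z\le1+2z$ on $[0,1]$. ∎

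We modify systems by three kinds of moves.

- A *query* replaces $V$ by $V+\mathbb R\,q|_B$, where $q\in\{0,\pm1\}^N$.
- A *freeze* deletes the coordinates of one point from $B$ and restricts $V$ to the remaining coordinates. It is *heavy* if a deleted coordinate had $c_j>1/M$. The threshold $M\lesssim1$ is chosen later.
- A *lift of rank $r\ge1$* replaces $V$ by a rational superspace of dimension $\dim V+r$ for which $f'\le f+r/2$, and $h'(u)\le h(u)+2r\ln n$ for all $u\in[0,1]^B$.

A system is *stable* if it admits no lift and no heavy freeze. We start with all points free and $V=\{0\}$, so that $c_j=1/N$ and $\Psi=\alpha$. A sequence of moves from this system is *admissible* if it contains at most $k$ queries, each applied to a stable system. Put $K=1+2k\ln n$.

**Lemma 3.5.** *Throughout an admissible sequence,*
$$\dim V+\alpha\sum_jc_j\le\Psi\le K\qquad\text{and}\qquad\chi_j(\nu)\le6\alpha_0\ \text{ for all }j.$$
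*The lifts have total rank at most $2K$, and there are at most $MK/\alpha$ heavy freezes.*

*Proof.* For a query, apply Lemma 3.4 with $\zeta=\xi q$ and $\xi$ uniform on $[-1/n,1/n]$. Since $q$ is integral, $\xi\mapsto\xi q$ is a homomorphism from $\mathbb R/\mathbb Z$ onto $G'/G$. So we may take $A=n/2$. A query therefore increases $f$, $\Psi$, and $h(u)$ for $u\in[0,1]^B$, by at most $2\ln n$ each. A lift of rank $r$ decreases $\Psi$ by at least $r/2$.

Suppose inductively that $\Psi\le K$. Then $\alpha c_j\le f\le n^3$, so (1) gives $\chi_j(\nu)\le6\alpha_0$. For small $\alpha_0$, this forces each marginal $\theta_j$ to have relative entropy at least $2$ from the uniform distribution on $\mathbb R/\mathbb Z$.

Now restrict to $B'\subseteq B$, and let $r$ be the resulting drop in dimension. Choose $r$ deleted coordinates so that $G$ projects onto $G'\times(\mathbb R/\mathbb Z)^r$. Relative entropy from a product measure is superadditive, so the marginal $\nu'$ on $G'$ satisfies $D(\nu')\le D(\nu)-2r$. By (1) and (2),
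$$\Psi'\le\Psi-r-\alpha\sum_{j\in B\setminus B'}c_j.$$
Taking $B'=\emptyset$ proves the lower bound on $\Psi$. The same inequality shows that no freeze increases $\Psi$, and that a heavy freeze decreases it by at least $\alpha/M$. This completes the induction and gives both counts. ∎

In particular, the initial system is stable, and repeated lifts and heavy freezes always reach a stable system. The second key lemma, proved in Appendix A, states what this achieves.

**Lemma 3.6** (Rigidity). *Let $\kappa=C\ln^6n$ for a sufficiently large $C$, and suppose $M\ge\kappa$. Then the weight vector of every stable system in an admissible sequence is $\kappa$-rigid.*

The weights may move between coordinates over time. The next lemma limits this movement.

**Lemma 3.7.** *In an admissible sequence, let $c^t$ be the weight vector of a stable system reached after $t$ queries, extended by zero, with $c^0$ the initial one. Then $\sum_j\max_{t\le k}c_j^t\lesssim k$.*

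*Proof.* Let $R_t$ be the number of queries plus the total rank of the lifts up to this system, so $R_k\le k+2K$. Let $s<t$. Concavity of $h_s$ and (1) imply that the objective defining $f_s$ has value at most
$$f_s-\alpha\sum_j\Big(u_j\ln\frac{u_j}{c_j^s}-u_j+c_j^s\Big)\le f_s-\alpha\big\|\sqrt u-\sqrt{c^s}\big\|_2^2$$
at any $u\ge0$.

Take $u=c^t$. Freezes do not change $h(u)$ when $u$ vanishes on the deleted coordinates. Hence $h_t(u)\le h_s(u)+2(R_t-R_s)\ln n$, which gives
$$\alpha\big\|\sqrt{c^t}-\sqrt{c^s}\big\|_2^2\le f_s-f_t+2(R_t-R_s)\ln n.$$
Over the dyadic time intervals of any one length, the right sides telescope to $O(k\ln^2n)$. Each $\sqrt{c_j^t}$ equals $\sqrt{c_j^0}$ plus at most one dyadic increment of each length. As in the Rademacher–Menshov inequality, Cauchy–Schwarz bounds $\max_tc_j^t$ by $O(\ln n)$ times the sum of $c_j^0$ and all squared dyadic increments of coordinate $j$. Summing over $j$ finishes the proof. ∎

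### 3.3 The adversary

*Proof of Theorem 3.1.* By fixing its coins and counting its output as one more query, we may assume that $\mathcal A$ is deterministic and consider only its queries. Take $\kappa$ from Lemma 3.6, take $\sigma$ from Lemma 3.3, and set $M=200m^5\sigma^2\kappa$.

After $t$ queries the adversary holds a stable system $(B_t,V_t)$ and a vector $x^t\in\mathbb R^N$. Regard $V_t^\perp\subseteq\mathbb R^{B_t}$ as a subspace of $\mathbb R^N$, and put $F_t=x^t+V_t^\perp$. We maintain two invariants, both true at $t=0$.

1. The vector $x^t$ encodes a label at each frozen point, and $|x_j^t-1/m|\le1/(4m^2)$ on $B_t$.
2. The set $F_t$ contains an integer vector. Each of the first $t$ queries is constant on $F_t$ and equal to the answer given.

Let $\hat c_j^t$ be the largest entry of $c^t$ at the point containing $j$. Put $\bar c_j^t=\max_{s\le t}\hat c_j^s$ on $B_t$, and $\bar c_j^t=1$ elsewhere. These weights increase with $t$ and are at least $1/N$. On $B_t$ they are at most $1/M$.

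**Answering query $t$.** Make the query move. Then freeze every *drifted* point, meaning a free point with a coordinate where $|x_j^{t-1}-1/m|>1/(8m^2)$. Then make lifts and heavy freezes until the system is stable. This defines $(B_t,V_t)$.

Work in $\mathbb R^{B_{t-1}}$, and write $x=x^{t-1}$, $\bar c=\bar c^t$ and
$$W=V_t\oplus\mathbb R^{B_{t-1}\setminus B_t}.$$
The space $W$ contains $V_{t-1}$ and the new query. By Lemmas 3.6 and 3.2(b), $\|w\|_\infty^2\le\kappa\|w\|_{\bar c}^2$ on $W$. Apply Lemma 3.3 to $(B_{t-1},V_{t-1})$ with the weights $\hat c^{t-1}\le\bar c$ to obtain a random labeling $y$.

Let $w_1,\dots,w_r$ be a $\bar c$-orthonormal basis of the $\bar c$-orthogonal complement of $V_{t-1}$ in $W$. Define
$$w^{(j)}=\sum_aw_{a,j}\,w_a,\qquad w^*=\sum_a\langle w_a,x-x^0\rangle\,w_a.$$
Then $\|w^{(j)}\|_{\bar c}^2\le\kappa$. Also $\|w^*\|_{\bar c}\le N$, so $\|w^*\|_1\le n^5$. With probability at least $1-2n^{-8}$, the bound $|\langle w,y-x\rangle|\le\sigma\|w\|_{\bar c}$ holds for all the vectors $w_a$ and $w^{(j)}$. Conditioned on this event, the mean of $y-x$ has entries $O(n^{-8})$. We can therefore fix a labeling $y$ in this event with $2\langle w^*,y-x\rangle\le1$.

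Answer according to $y$, and set $x^t=x+\Delta$, where
$$\Delta_j=\bar c_j\langle w^{(j)},y-x\rangle.$$
The identity $\langle w,\Delta\rangle=\langle w,y-x\rangle$ holds for every $w_a$ and on $V_{t-1}$, hence on $W$. Thus $F_t=y+W^\perp\subseteq F_{t-1}$, and $x^t$ agrees with $y$ on the newly frozen points. On $B_t$ we have $|\Delta_j|\le\sigma\sqrt\kappa/M\le1/(8m^2)$. Both invariants are preserved.

**The answers stay near chance.** Let $P_t=\sum_j(x_j^t-1/m)^2/\bar c_j^t$. Raising the weights from $\bar c^{t-1}$ to $\bar c^t$ increases no term. For each drifted point, it decreases one term by at least $M/(64m^4)-1\ge m\sigma^2+1$. Adding $\Delta$ then increases the sum by
$$2\langle w^*,y-x\rangle+\sum_a\langle w_a,y-x\rangle^2\le1+\sigma^2r.$$
The dimension $r$ is at most $R_t-R_{t-1}$ plus $m$ times the number of points frozen in this round. Summing over rounds and using Lemma 3.5,
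$$P_k+\#\{\text{points frozen for drifting}\}\le k+\sigma^2(R_k+mMK/\alpha)\lesssim k.$$
So the total number of frozen points is $\lesssim k$, and Lemma 3.7 gives $\sum_j\bar c_j^k\lesssim k$. By Cauchy–Schwarz,
$$\|x^k-x^0\|_1\le\Big(P_k\sum_j\bar c_j^k\Big)^{1/2}\lesssim k.$$
Each answer, counted in correct predictions, is the value of its query at $x^k$. It therefore differs from $n/m$ by $\lesssim k$.

**Many labelings give these answers.** Apply Lemma 3.3 to the final system and $x^k$, with $W=V_k$ and both weights equal to $\hat c^k$. The quantities $\dim V_k$, $\sum_j\hat c_j^k$ and $\|x^k-x^0\|_2^2\le P_k$ are all $\lesssim k$. By part (c) and the bound on frozen points, $F_k$ contains at least $m^ne^{-kL}$ labelings. On each of them, $\mathcal A$ sees exactly the answers given above. ∎

**Corollary 3.8.** *A $k$-query attack $\mathcal A$ that uses $b$ random bits satisfies $\mathsf{acc}(\mathcal A)\le\frac1m+2^{b+1}kL/n$.*

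*Proof.* Run $\mathcal A$ with every seed and query every output. This is a deterministic attack with at most $2^{b+1}k$ queries. Theorem 3.1 gives one labeling on which all the outputs obey the bound. ∎

**Remark 3.9.** For fixed $m$ and $k\le n^{0.99}$, worst-case expected bias $\Omega(\sqrt{k/n})$ therefore needs $\Omega(\log n)$ random bits. That many suffice, by Newman's argument [New91]. Sample polynomially many seeds for the attack of [AS20], and apply Hoeffding's inequality with a union bound over the $m^n$ labelings.

## 4 Test set overfitting attacks

We now prove Theorem 1.2. Neither attack is new, and we only record the guarantees needed for comparison with Theorem 3.1.

### 4.1 A bias that holds with certainty

The reconstruction attack of [FFH19] has a better dependence on $m$, but their linear scan baseline is enough here.

**Theorem 4.1.** *For $2m\le k\le n$, some deterministic $k$-query attack has bias at least $k/(6mn)$ on every test set.*

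*Proof.* Let $t=\lfloor k/m\rfloor-1\ge k/(3m)$. Query the all-ones labeling. Determine each of the first $t$ labels with $m-1$ queries that change only that label. With $m-1$ more queries, find the most frequent label among the other points. The resulting classifier is correct on at least $t+(n-t)/m\ge n/m+t/2$ points. ∎

### 4.2 A bias that holds with exponentially high probability

**Theorem 4.2.** *For $2\le k\le n/(2m)$, the block attack of [AS20] has bias $\Omega(\sqrt{k/(mn)})$ with probability $1-e^{-\Omega(k)}$ over $\bar y\sim\mu_m^n$.*

*Proof.* The attack forms $k-1$ nearly equal blocks. By switching one block at a time from label $2$ to label $1$, it learns which of the two is more frequent in each block, and it predicts that label.

Consider a block of size $b\ge m$ in which these labels occur $N_1$ and $N_2$ times. Its gain is $X=\max\{N_1,N_2\}-b/m$. Acharya and Suresh show that $\mathbb EX\ge\frac14\sqrt{b/m}$ whenever $b\ge m\ge2$. Put $s=\sqrt{n/(km)}\ge1$. Since $|X|\le|N_1-b/m|+|N_2-b/m|$, the binomial moment generating function gives $\mathbb Ee^{|X|/s}\le C$. The blocks are independent. By Bernstein's inequality, the total gain is $\Omega(ks)$ with probability $1-e^{-\Omega(k)}$. ∎

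## References

[AS20] J. Acharya, A. T. Suresh. Optimal multiclass overfitting by sequence reconstruction from Hamming queries. ALT 2020. arXiv:1908.03156.

[Ban93] W. Banaszczyk. New bounds in some transference theorems in the geometry of numbers. Math. Ann., 1993.

[BDGL18] N. Bansal, D. Dadush, S. Garg, S. Lovett. The Gram–Schmidt walk: a cure for the Banaszczyk blues. STOC 2018.

[BH15] A. Blum, M. Hardt. The Ladder: a reliable leaderboard for machine learning competitions. ICML 2015.

[CFP23] D. Conlon, J. Fox, H. T. Pham. Homogeneous structures in subset sums and non-averaging sets. arXiv:2311.01416.

[CHMZ26] L. Chen, T. Hu, Y. Mao, G. Zhang. Dense subset sum in multi-dimension. arXiv:2607.10343.

[Chv83] V. Chvátal. Mastermind. Combinatorica, 1983.

[CKM+26] E. Cohen, H. Kaplan, Y. Mansour, S. Sapir, U. Stemmer, E. Tsfadia. Is randomness necessary for adaptive data analysis? arXiv:2607.07085.

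[CS21] A. Chakrabarti, M. Stoeckl. The element extraction problem and the cost of determinism and limited adaptivity in linear queries. arXiv:2107.05810.

[DFH+15] C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold, A. Roth. Preserving statistical validity in adaptive data analysis. STOC 2015.

[ER63] P. Erdős, A. Rényi. On two problems of information theory. Publ. Math. Inst. Hungar. Acad. Sci., 1963.

[FFH19] V. Feldman, R. Frostig, M. Hardt. The advantages of multiple classes for reducing overfitting from test set reuse. ICML 2019. arXiv:1905.10360.

[GLW+25] E. Gribelyuk, H. Lin, D. P. Woodruff, H. Yu, S. Zhou. Lifting linear sketches: optimal bounds and adversarial robustness. arXiv:2503.19629.

[HR19] R. Hoberg, T. Rothvoss. A Fourier-analytic approach for the discrepancy of random set systems. SODA 2019.

[KLP17] G. Kuperberg, S. Lovett, R. Peled. Probabilistic existence of regular combinatorial structures. GAFA, 2017.

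[KPS24] S. Khanna, A. Putterman, M. Sudan. Code sparsification and its applications. SODA 2024.

[Led01] M. Ledoux. *The Concentration of Measure Phenomenon.* AMS, 2001.

[LSV86] L. Lovász, J. Spencer, K. Vesztergombi. Discrepancy of set-systems and matrices. European J. Combin., 1986.

[Mar22] A. Martinsson. Optimal schemes for combinatorial query problems with integer feedback. arXiv:2203.09496.

[New91] I. Newman. Private vs. common random bits in communication complexity. Inform. Process. Lett., 1991.

[RS24] O. Regev, N. Stephens-Davidowitz. A reverse Minkowski theorem. Ann. of Math., 2024.

[Tro12] J. A. Tropp. User-friendly tail bounds for sums of random matrices. Found. Comput. Math., 2012.

## A Proof of Lemma 3.6

We begin with the facts about lattices that we need. The quotient of a lattice by a primitive sublattice is identified with its projection orthogonal to that sublattice. A lattice is *$s$-sparse* if every sublattice of rank $r$ has determinant at least $s^r$. It is *$s$-dense* if every quotient of rank $r$ has determinant at most $s^r$, or equivalently if its dual is $(1/s)$-sparse.

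Two standard facts follow from the multiplicativity of determinants.

- A sublattice $\mathcal L_1\subseteq\mathcal L$ that minimizes $\det\mathcal L_1/s^{\operatorname{rank}\mathcal L_1}$ is primitive and $s$-dense, and $\mathcal L/\mathcal L_1$ is $s$-sparse. We call this *splitting $\mathcal L$ at $s$*.
- If $\mathcal L_1$ and $\mathcal L/\mathcal L_1$ are $s$-dense, then so is $\mathcal L$.

Let $\rho_s(X)=\sum_{z\in X}e^{-\pi\|z\|^2/s^2}$ and $\rho=\rho_1$.

**Fact A.1** ([Ban93]). *For a lattice $\mathcal L$ of rank $d$, any $z$ and any $a\ge1$, we have $\rho_s(\mathcal L+z)\le\rho_s(\mathcal L)$ and $\rho_{as}(\mathcal L)\le a^d\rho_s(\mathcal L)$. The covering radius of $\mathcal L$ is at most $d/2$ divided by the length of a shortest nonzero vector of $\mathcal L^*$.*

**Fact A.2** (Reverse Minkowski theorem [RS24]). *A $1$-sparse lattice $\mathcal L$ of rank $d$ satisfies $\rho_{1/t}(\mathcal L)\le3/2$ for $t=10(\log d+2)$.*

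Tripling $t$ raises each term to the ninth power. So there is $t_0=\Theta(\ln n)$ such that every $s$-sparse lattice of rank at most $n^3$ satisfies
$$\rho_{s/t_0}(\mathcal L\setminus\{0\})\le0.01.\tag{3}$$

*Proof of Lemma 3.6.* For a multiset $S$ of coordinates, let $\mathcal L_S$ be the kernel of the map $\gamma:\mathbb Z^S\to\Gamma$ that sends each copy of $e_j$ to $\gamma_j$. We construct a random $S$ for which $\mathcal L_S$ is dense, and then deduce rigidity. Let $\lambda=\lceil C\ln n\rceil$.

**Step 1: sampling.** Draw $\theta\sim\nu$. Then draw a multiset $S'$ that contains each $j$ independently $\mathsf{Pois}(c_j\vartheta(\theta_j))$ times. Given $S'$, the density of $\theta$ is proportional to $\prod_{j\in S'}\vartheta(\theta_j)$. Expanding this product in characters gives
$$\mathbb E[\cos2\pi\theta_j\mid S']=\frac{\rho(\{z\in\mathbb Z^{S'}:\gamma(z)=\gamma_j\})}{\rho(\mathcal L_{S'})}.\tag{4}$$
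By Lemma 3.5, $\mathbb E[1-\cos2\pi\theta_j]\le1/4$ for small $\alpha_0$. So the ratio (4) is at least $1/2$ with probability at least $1/2$.

Let $S_0$ be the disjoint union of $\lambda$ independent copies of $S'$. With high probability $|S_0|\le n^3/2$, and for every $j$ some copy has ratio at least $1/2$. Assume both from now on.

**Step 2: short representations.** Split $\mathcal L_{S_0}$ at $2t_0$ to obtain $\mathcal L_1$, and let $\Pi$ be the projection orthogonal to $\mathcal L_1$. Put $\Gamma'=\Pi\mathbb Z^{S_0}$ and $\mathcal N=\Pi\mathcal L_{S_0}$. Every $\gamma_j$ lies in $\gamma(\mathbb Z^{S_0})$, so $\Gamma'/\mathcal N\cong\Gamma$. By (3), $\rho_2(\mathcal N\setminus\{0\})\le0.01$.

Let $X_j\subseteq\Gamma'$ be the coset of $\mathcal N$ over $\gamma_j$, and take a copy $S'$ with ratio at least $1/2$ for $j$. The map $\Pi$ sends the set in the numerator of (4) into $X_j$. By Fact A.1, the fiber over $z\in X_j$ has mass at most $\rho(z)\rho(\mathcal L_{S'}\cap\mathcal L_1)$. Hence $\rho(X_j)\ge1/2$. The parallelogram law and Fact A.1 also give
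$$\rho(X_j)^2=\sum_{u\in\mathcal N}e^{-\pi\|u\|^2/2}\sum_{z\in X_j}e^{-2\pi\|z+u/2\|^2}\le\rho(X_j)\max_{z\in X_j}\rho(z)+0.02.$$
Therefore $X_j$ contains a vector $\gamma_j'$ of norm at most $1$. It is unique, since $\mathcal N$ has no nonzero vector of norm at most $2$. In particular, $\gamma_j'=\Pi e_j$ for every copy of $j$ in $S_0$. So the $\gamma_j'$ generate $\Gamma'$, and $\sum_{j\in S_0}\gamma_j'\gamma_j'^{\top}=I$ on its span.

Each $v\in V$ satisfies $v_j=\langle\gamma_j',v_{S_0}\rangle$, because $v_{S_0}$ is orthogonal to $\mathcal L_1$. Thus
$$\|v\|_\infty\le\|v\|_{S_0}.\tag{5}$$

**Step 3: using stability.** On the span of $\Gamma'$, define
$$Q=I+\sum_jc_j\gamma_j'\gamma_j'^\top,\qquad\|z\|_*^2=z^\top Q^{-1}z.$$
Put $\beta^2=\alpha/(100C_0)$ and $s=t_0/\beta$. We claim that $\mathcal N$ is $s$-dense in the norm $\|\cdot\|_*$. All geometry in this step refers to that norm.

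Suppose not. Split $\mathcal N$ at $s$ to obtain $\mathcal N_1$. Then $\mathcal N''=\mathcal N/\mathcal N_1$ is $s$-sparse of some rank $r\ge1$. Let $\gamma_j''$ be the image of $\gamma_j'$ in $\Gamma'/\mathcal N_1$. Then $\|\gamma_j''\|_*\le1$ and $\sum_jc_j\langle\gamma_j'',\xi\rangle_*^2\le\|\xi\|_*^2$ for all $\xi$.

The vectors $(\langle\gamma_j'',\xi\rangle_*)_{j\in B}$ form a rational space $V''\supseteq V$ of dimension $\dim V+r$. The character group of $G''/G$ is $\mathcal N''$. Let $\xi$ be Gaussian on the span of $\mathcal N''$, with variance $\beta^2/(2\pi)$ in each direction, and let $\zeta\in V''$ be the corresponding vector. Then
$$\mathbb E\zeta_j^2\le\beta^2,\qquad\sum_jc_j\mathbb E\zeta_j^2\le\beta^2r.$$
The density of $\zeta$ in $G''/G$ is at most the sum of its Fourier coefficients, which is $\rho_{1/\beta}(\mathcal N'')\le1.01$ by (3). Lemma 3.4 gives $f''\le f+r/2$.

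For $\zeta/n$ the density is at most $1.01n^r$, by Fact A.1. Lemma 3.4 then gives $h''(u)\le h(u)+2r\ln n$ on $[0,1]^B$. So $V''$ is a lift, which contradicts stability.

**Step 4: a dense kernel.** Let $S_1$ contain each $j$ independently with probability $\lambda c_j\le1$, and let $S$ be the disjoint union of $S_0$ and $S_1$. Apply Lemma 2.1 to the matrices $Q^{-1/2}\gamma_j'\gamma_j'^\top Q^{-1/2}$ for $j\in S_1$, together with $\lambda$ copies of $Q^{-1}$. With high probability,
$$Q_S:=\sum_{j\in S}\gamma_j'\gamma_j'^\top\succeq I+\frac1\lambda\sum_{j\in S_1}\gamma_j'\gamma_j'^\top\succeq Q/2.$$

Let $\mathcal L_2$ be the kernel of $\gamma':\mathbb Z^S\to\Gamma'$, and consider the chain $\mathcal L_1\subseteq\mathcal L_2\subseteq\mathcal L_S$.

- The lattice $\mathcal L_1$ is $2t_0$-dense.
- The quotient $\mathcal L_2/\mathcal L_1$ has the basis $(-\gamma_j',e_j)$ for $j\in S_1$. These vectors have norm at most $\sqrt2$, so it is $\sqrt2$-dense.
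- The quotient $\mathcal L_S/\mathcal L_2$ is $\mathcal N$ with squared norm $z^\top Q_S^{-1}z\le2\|z\|_*^2$, so it is $\sqrt2s$-dense.

Hence $\mathcal L_S$ is $2s$-dense. With $b=2st_0$, inequality (3) gives $\rho_{1/b}(\mathcal L_S^*)\le1.01$. Call $S$ *good* if all the events assumed so far hold.

**Step 5: counting.** Fix a good $S$, and let $V_S=\{v_S:v\in V\}$. Put on $V_S+\mathbb Z^S$ the probability measure with density proportional to $e^{-\pi b^2\|\tau\|^2}$. The translates of $V_S$ that make up this set are indexed by $\mathcal L_S^*$, so $V_S$ has mass at least $1/1.01$. By (5) and a Gaussian tail bound, the symmetric set
$$X=\{v_S:v\in V,\ \|v\|_\infty\le\eta/2\}$$
has mass at least $0.9$. By symmetry, for $\tau\in V_S+\mathbb Z^S$ the translate $X+\tau$ has mass at least $0.9e^{-\pi b^2\|\tau\|^2}$.

Let $\Theta\subseteq\{\mathcal E_c\le E\}$ be a separated set, chosen before $S$. Represent each $\theta_S$, for $\theta\in\Theta$, by a vector $\tau\in[-\frac12,\frac12]^S$. Since $\gamma(\mathbb Z^S)=\Gamma$, an element of $G$ is determined by its coordinates in $S$. The sets $X+\tau$ are therefore disjoint, and
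$$\sum_{\theta\in\Theta}e^{-\pi b^2\mathcal E_S(\theta)}\le1.2.$$
The expected multiplicity of $j$ in $S$ is at most $2\lambda c_j$, so $\mathbb E[\mathcal E_S(\theta)\mid S\text{ good}]\le3\lambda E$. Jensen's inequality gives $|\Theta|\le1.2e^{3\pi b^2\lambda E}$. Finally, $\lfloor1.2e^z\rfloor\le e^{2z}$ for $z\ge0$, and $b^2\lambda=O(\ln^6n)$. ∎

## B Proof of Lemma 3.3

We first show that sampling from rigid weights produces a rigid set.

**Lemma B.1.** *Let $c\le1$ be $\kappa$-rigid with $1\le\kappa\le n$, and let $\lambda\ge Cm\kappa\ln^2n$. Let $Z\subseteq B$ be random and independent across points, with $\Pr[j\in Z]\ge\lambda c_j/2$. With high probability, $Z$ is $(C\kappa\ln n/\lambda)$-rigid.*

*Proof.* It suffices to show that $\mathcal E_Z(\theta)\ge\lambda\mathcal E_c(\theta)/(C\ln n)$ for all $\theta$. If $0<\mathcal E_c(\theta)<1/(2\kappa)$, then $\theta$ is small. By Lemma 3.2(b), we can scale its representative up to energy $1/(2\kappa)$, and both energies scale by the same factor. So assume $\mathcal E_c(\theta)\ge1/(2\kappa)$.

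Coordinates with $\|\theta_j\|_{\mathbb T}\le n^{-2}$ contribute at most $n^{-2}$ to the energy. Hence, for some $a\ge1$, those with $\|\theta_j\|_{\mathbb T}\in(2^{-a-1},2^{-a}]$ carry a $1/(C\ln n)$ fraction of it. Put $\theta'=2^{a-1}\theta$, and round $4^{a-1}\mathcal E_c(\theta)$ up to a number $E$ of the form $2^i/(2\kappa)$. Then $\mathcal E_c(\theta')\le E$. The coordinates with $\|\theta_j'\|_{\mathbb T}>1/4$ have total weight at least $E/(C\ln n)$.

For each such $E$, fix in advance a maximal separated subset of $\{\mathcal E_c\le E\}$. Some member $\theta''$ differs from $\theta'$ by a small element. The set $Y=\{j:\|\theta_j''\|_{\mathbb T}>1/4-\eta\}$ has weight at least $E/(C\ln n)$, and $\|\theta_j'\|_{\mathbb T}\ge1/5$ on $Y$.

By the Chernoff bound, $|Z\cap Y|\ge\lambda E/(C\ln n)$ except with probability $\exp(-\lambda E/(Cm\ln n))$. There are at most $e^{\kappa E}$ sets $Y$ for each $E$, so with high probability this holds for all of them. The claim follows from $\mathcal E_Z(\theta)\ge4^{1-a}\mathcal E_Z(\theta')$. ∎

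Next we show that, in the presence of a rigid set, parity is the only obstruction to a perfectly balanced signing.

**Lemma B.2.** *Let $Z\subseteq B$ be $\epsilon$-rigid, with $\epsilon\le1/(C\ln n)$. Let $T$ be a set of at most $N$ vectors of the form $e_j$ or $e_j-e_{j'}$ that contains $e_j$ for all $j\in Z$. Suppose $\sum_{t\in T}\gamma(t)\in2\Gamma$. Then there are signs $s\in\{\pm1\}^T$ with $\sum_ts_tt\in V^\perp$. A uniformly random such $s$ satisfies $\mathbb Ee^{\langle a,s\rangle}\le2e^{13\|a\|_2^2}$ for all $a\in\mathbb R^T$.*

*Proof.* By the parity assumption, $\frac12\sum_ts_t\gamma(t)\in\Gamma$ for every $s$. Orthogonality of characters gives
$$\Phi(a):=2^{-|T|}\sum_{s:\ \sum_ts_tt\in V^\perp}e^{\langle a,s\rangle}=\int_G\prod_t\cosh\big(a_t+\mathrm i\pi\langle t,v\rangle\big)\,d\theta,\tag{6}$$
where $v\in V$ is any representative of $\theta$.

Let $U=\{(\langle t,v\rangle)_{t\in T}:v\in V\}$. By Lemma 3.2(c), the map $\theta\mapsto(\langle t,\theta\rangle)_t$ is injective. It identifies $G$, up to a null set, with the union of the *cells* $(U+z)\cap[-\frac12,\frac12]^T$ for $z\in\mathbb Z^T$. Haar measure becomes a multiple of Lebesgue measure. On the central cell $\mathcal C_0$, given by $z=0$, the integrand of $\Phi(0)$ is $\prod_t\cos\pi\tau_t\ge0$. We show that this cell dominates.

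Define an even function $\psi$ on $[-\frac12,\frac12]$ by $\psi(\tau)=\cos\pi\tau$ for $|\tau|\le\frac14$, continued differentiably with $(\ln\psi)''=-\pi^2$. Then $\psi(\tau)\ge\max\{\cos\pi\tau,1/5\}$, and $(\ln\psi)''\le-\pi^2$ throughout. Moreover,
$$|\cosh(a+\mathrm i\pi\tau)|=\sqrt{\cos^2\pi\tau+\sinh^2a}\le\psi(\tau)\cosh5a\le\psi(\tau)e^{13a^2}.\tag{7}$$
For a cell $\mathcal C$, let $I(\mathcal C)=\int_{\mathcal C}\prod_t\psi(\tau_t)$ and $E(\mathcal C)=\min_{\tau\in\mathcal C}\|\tau\|_2^2$.

*The mass of one cell.* Let $\tau\in\mathcal C$ and $\tau'\in-\mathcal C$. Their midpoint lies in $\mathcal C_0$. Also $(\tau-\tau')/2\in\mathcal C$, so $\|\tau-\tau'\|_2^2\ge4E(\mathcal C)$. By strong concavity of $\ln\psi$, the product $\prod_t\psi$ at the midpoint is at least $e^{\pi^2E(\mathcal C)/2}$ times the geometric mean of its values at $\tau$ and $\tau'$. Lemma 2.2(a) gives
$$I(\mathcal C)\le e^{-\pi^2E(\mathcal C)/2}I(\mathcal C_0).$$

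*The number of cells.* Choose a point of minimum norm in each cell with $E(\mathcal C)\le E$. Take a maximal separated subset of these points, which has at most $e^{\epsilon E}$ members. Every chosen point has the form $\tau^0+u+z$, where $\tau^0$ is a member, $u\in U$ satisfies $\|u\|_\infty\le2\eta$, and $z$ is integral.

Given $\tau^0$, the vector $z$ determines the cell. It vanishes except where $|\tau_t^0|\ge0.48$, and it has two possible values at each such position. There are at most $E/0.48^2$ such positions. So the number of these cells is at most $e^{\epsilon E}2^{E/0.48^2}\le e^{4E}$.

By Lemma 3.2(a), every noncentral cell has $E(\mathcal C)>1/(2\epsilon)$. Since $\pi^2/2>4.9$, summing over integer shells gives
$$\sum_{\mathcal C\ne\mathcal C_0}I(\mathcal C)\le0.1\,I(\mathcal C_0).$$

*The central cell.* By Lemma 3.2(b), each coordinate is a functional of norm at most $2\sqrt\epsilon$ on $U$. By Lemma 2.2(b) and a union bound, at least a $0.9$ fraction of $I(\mathcal C_0)$ comes from $\|\tau\|_\infty\le1/4$, where $\psi$ equals the cosine. Hence $\Phi(0)\ge0.8\,I(\mathcal C_0)>0$. By (6) and (7), $\Phi(a)\le1.1\,I(\mathcal C_0)e^{13\|a\|_2^2}$. The required expectation is $\Phi(a)/\Phi(0)$. ∎

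*Proof of Lemma 3.3.* Write $c_i$ for the weight at point $i$. Set
$$\epsilon=\frac1{Cm^4\ln n},\qquad\lambda=\frac{Cm\kappa\ln^2n}{\epsilon},\qquad J=\lceil30\log_2n\rceil.$$
Take $\sigma$ large enough that $\lambda Jm^2c_i\le1/4$ for all $i$. We modify $x$ in stages, always within $x+V^\perp$.

**Step 1: reserving points.** Put each point $i$ in a *reservoir* with probability $\lambda c_i$, independently, and let $R$ be the set of reservoir coordinates. Independently, give each other point at most one *type* $(a,\ell)\in[J]\times[m-1]$, each with probability $\lambda c_i$. The points that remain are *ordinary*. Let $Z_a$ consist of the coordinates $(i,\ell)$ such that $i$ has type $(a,\ell)$, and let $Z=\bigcup_aZ_a$.

By Lemmas B.1 and 2.1 and the Chernoff bound, with high probability:

- the sets $R,Z_1,\dots,Z_J$ are all $\epsilon$-rigid;
- $\|w\|_{R\cup Z}^2\le\Lambda_0\|w\|_{\bar c}^2$ on $W$, for some fixed $\Lambda_0\lesssim1$;
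- $|R|\lesssim1+\sum_jc_j$.

Fix a reservoir for which these events hold with high conditional probability. The types remain random.

**Step 2: rounding with compensation.** Process the points outside the reservoir in a fixed order. Let $U_t\supseteq R$ be the set of coordinates still unprocessed after step $t$. For $w\in W$, let $w^\perp$ be its component $\bar c$-orthogonal to $V$. With $\Lambda=\Lambda_0+\kappa/\epsilon$, define quadratic forms on $W$ by
$$Q_t(w)=\|w\|_{U_t}^2+\Lambda\|w^\perp\|_{\bar c}^2.$$
Lemma 3.2(b) for $R$ and the assumption on $W$ give
$$w_j^2\le2\epsilon\|w-w^\perp\|_R^2+2\kappa\|w^\perp\|_{\bar c}^2\le4\epsilon Q_t(w).\tag{8}$$

At step $t$, reveal the type of the current point $i$. If it is $(a,\ell)$, give label $\ell$ mass $2^{-a}$ and label $m$ the rest. If $i$ is ordinary, draw its label from the distribution $p_t$ that makes the change $d_t$ at this point have mean zero, over both the type and the label.

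We stop and declare failure if an unprocessed coordinate has moved by more than $1/(8m^2)$. Until then, every label of an unprocessed point has mass at least $1/(2m)$. The types have total probability at most $1/(4m)$, so $p_t$ exists. Also $\|d_t\|_2^2\le2$.

To compensate for $d_t$, define $u_t\in W$ by $Q_t(u_t,w)=\langle d_t,w\rangle$ for all $w\in W$. Subtract $u_t$ from the current vector on $U_t$. The total change at step $t$ has inner product
$$\Lambda\langle u_t^\perp,w^\perp\rangle_{\bar c}\tag{9}$$
with $w\in W$. In particular, it lies in $V^\perp$.

Let $A$ be the restriction to the coordinates of $i$, so that $Q_{t-1}=Q_t+A^\top A$. By (8), $\|AQ_t^{-1}A^\top\|\le1$. The Woodbury identity gives, for every linear functional $\varphi$ on $W$,
$$\varphi(u_t)^2\le2\|AQ_t^{-1}\varphi\|_2^2\le4\,\varphi^\top(Q_t^{-1}-Q_{t-1}^{-1})\varphi.\tag{10}$$
These bounds are deterministic and they telescope. The variables $\varphi(u_t)$ are martingale differences.

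For a coordinate functional, the bounds sum to at most $16\epsilon$ by (8). By Azuma's inequality, with high probability we never stop. For the functional (9), they sum to at most $4\Lambda\|w\|_{\bar c}^2$. So for each fixed $w\in W$, with high probability this stage changes $\langle w,\cdot\rangle$ by $\lesssim\|w\|_{\bar c}$.

**Step 3: moving to a grid.** Assume from now on that the events of Step 1 hold and that we did not stop. Let $x'$ be the current vector. Then $2^Jx'$ is integral outside $R$, and $2^Jx'+V^\perp$ contains an integer vector. By Lemma 3.2(c), it contains one that agrees with $2^Jx'$ outside $R$. We may change this vector by any element of $\mathcal L_R=\mathbb Z^R\cap V^\perp$.

A vector $\tau\in\mathcal L_R^*$ lies in $V_R+\mathbb Z^R$ and is orthogonal to $V_R$. If $\|\tau\|_2<1/2$, the corresponding element of $G$ is small by Lemma 3.2(a). Then $\tau\in V_R$, so $\tau=0$. By Fact A.1, the covering radius of $\mathcal L_R$ is at most $N$.

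We can therefore move $x'$ to $2^{-J}\mathbb Z^B$ by a vector of $V^\perp$ that is supported on $R$ and has norm at most $n^{-28}$. Every point still carries a probability distribution over its labels.

**Step 4: removing one bit at a time.** For $a=J,J-1,\dots,1$, suppose that all masses in the current vector $x''$ are multiples of $2^{-a}$. At each point, an even number of the $m$ masses are odd multiples. Pair them up. A pair $\ell<\ell'$ at point $i$ defines the vector $e_{(i,\ell)}-e_{(i,\ell')}$, where $e_{(i,m)}=0$. Let $T$ be the set of these vectors.

Points of type $(a,\ell)$ have not been changed since Step 2, so $T$ contains $e_j$ for every $j\in Z_a$. Also $\sum_{t\in T}t\equiv2^ax''\pmod2$. Since $x''+V^\perp$ contains an integer vector, $\gamma(2^ax'')\in2\Gamma$. Thus Lemma B.2 applies.

Add $2^{-a}\sum_ts_tt$ for a uniformly random balanced signing $s$. All masses stay nonnegative and become multiples of $2^{1-a}$. The increment has mean zero by symmetry. The vectors of $T$ have disjoint supports inside $R\cup Z$, so $\sum_t\langle w,t\rangle^2\le2\Lambda_0\|w\|_{\bar c}^2$. By Lemma B.2, with high probability the $J$ increments together change $\langle w,\cdot\rangle$ by $\lesssim\|w\|_{\bar c}$.

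The result is a labeling $y\in x+V^\perp$. In particular such a labeling exists, and on failure we output a fixed one. Apart from Step 3 and the failure event, the process is a bounded martingale, which proves (a). The estimates in Steps 2–4 prove (b).

**Entropy.** By (10), the expected squared displacement of the $t$-th point just before it is processed is at most
$$4\operatorname{tr}(AQ_t^{-1}A^\top)\le8\ln\frac{\det Q_{t-1}}{\det Q_t}.$$
By (8), these terms sum to at most $8\dim W\ln(1+4N\epsilon)$.

A distribution $p$ on $[m]$ satisfies $\ln m-H(p)\le m\|p-\frac1m\mathbf 1\|_2^2$. The distribution $p_t$ differs from the current masses at point $i$ by $\lesssim c_i$. After a stop, let the remaining ordinary points draw uniform labels. We obtain
$$\sum_t\mathbb E[\ln m-H(p_t)]\lesssim\dim W+\sum_jc_j+\|x-x^0\|_2^2.$$
The expected number of points that are not ordinary is $\lesssim1+\sum_jc_j$. By the chain rule, the entropy of the drawn labels given the types therefore satisfies the bound in (c). With high probability, $y$ and the types determine these labels. By Fano's inequality, $H(y)$ is at least this entropy minus $2$. Increasing $\sigma$ proves (c). ∎
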